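# Contextual Combinatorial Bandits with Rarely Observed Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with probabilistically triggered arms (C²MAB-T) when the agent sees its reward in every round but may inspect the triggered arms in only $N$ of the $T$ rounds. We consider sequential triggering with bounded rewards, which includes cascading bandits and influence maximization. In dimension $d$, we show that the minimax regret is $\tilde\Theta(\min\{T,\ d\sqrt T+d^2T/N\})$. Thus about $d\sqrt T$ inspections are necessary and sufficient to do as well as with all $T$. The upper bound is polylogarithmic in the batch size $K$ and does not involve the triggering probabilities. The threshold $\sqrt T$ is caused by triggering: without it, $T^{\epsilon}$ inspections suffice for $\sqrt T$ regret, for every fixed $\epsilon>0$ and up to polynomial factors in $d$. For monotone rewards, we also give an algorithm based on the standard approximation oracle, with regret $\tilde O(d^{3/2}\sqrt T+Kd^3T/N)$.

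## 1 Introduction

**Table 1.** Summary of results for rewards in $[0,1]$.

| | Algorithm | Inspected rounds | Regret |
|---|---|---|---|
| **With triggering** | VAC²-UCB (Liu et al., 2023)\* | $T$ | $\tilde O(d\sqrt T)$ |
| | VAC²-UCB, fed the inspected rounds\* | $N$ | $\tilde O(dT/\sqrt N)$ |
| Main Result 1 | LR-UCB (Theorem 1) | $N$ | $\tilde O(d\sqrt T+d^2T/N)$ |
| Main Result 2 | Any algorithm (Theorem 2) | $N$ | $\tilde\Omega(\min\{T,d\sqrt T+d^2T/N\})$ |
| Main Result 3 | LR-OS, approximation oracle (Theorem 4) | $N$ | $\tilde O(d^{3/2}\sqrt T+Kd^3T/N)$ |
| **Without triggering** | Theorem 3, any fixed $k\ge2$ | $\tilde O(d^2T^{1/(k+1)})$ | $\tilde O(d^k\sqrt T)$ |

\* Leading term, for smoothness coefficient $B_v=O(1)$.

In a combinatorial bandit with probabilistically triggered arms, an action starts a random process that visits some base arms and produces a reward (Chen et al., 2016; Wang & Chen, 2017). Liu et al. (2023) introduced the contextual version, C²MAB-T, in which arm means are linear in known features. They obtained $\tilde O(d\sqrt T)$ regret, and their triggering probability equivalence (TPE) technique shows that triggered arms can be analyzed much like arms chosen directly.

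Their agent receives a reward and the outcomes of all triggered arms, but their algorithms learn only from the outcomes. The outcomes are usually the expensive part of the feedback. An advertiser can count adoptions cheaply, whereas tracing every attempted influence takes work. A router knows whether a packet arrived, whereas locating the failed link needs a probe.

This raises a question: *if the reward is always visible, how often must the agent look at the triggered arms?* We call such a look an **audit**. Rewards alone do not suffice, because the expected reward can be a high-degree polynomial in the unknown parameter. Audits alone give regret of order $dT/\sqrt N$, which matches $d\sqrt T$ only when a constant fraction of the rounds is audited.

**Contributions.** Table 1 lists our results.

First, we give an algorithm with regret $\tilde O(d\sqrt T+d^2T/N)$. It uses audits to find a point around which the reward can be linearized, and then learns from rewards by linear regression. The difficulty is that rarely triggered arms stay poorly known, so the linearization is never uniformly accurate. We truncate the gradient along the triggering process and bound the remainder by a product of two errors. The agent can compute one of them, and the other has a small total.

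Second, we prove a matching lower bound in conjunctive cascading bandits, and we show that it fails without triggering. So although triggering does not change the rate when every round is audited, it changes the exponent of $T$ when audits are scarce.

Third, we replace the search over all actions by calls to the usual approximation oracle, at a polynomial cost in $d$ and $K$.

**Related Work.** The general theory of triggered arms assumes arm-level feedback in every round (Wang & Chen, 2017; Liu et al., 2022, 2023, 2024). So do the contextual applications of Li et al. (2016) and Wen et al. (2017), and recent work on monotone stochastic optimization (Hu & Ghuge, 2026; Zhuo & Nagarajan, 2026). At $N=T$ our rate agrees with Liu et al. (2023) and with horizon-free bounds in reinforcement learning (Zhou & Gu, 2022). Our contribution concerns $N\ll T$.

In label-efficient and budgeted learning, an unqueried round gives no reward information. This leads to rates of order $T/\sqrt N$, or $T^{2/3}$ when queries have a price (Cesa-Bianchi et al., 2005; Seldin et al., 2014; Efroni et al., 2021b). Trajectory and segment feedback coarsen the rewards but always show the trajectory (Efroni et al., 2021a; Du et al., 2025). Zhuo et al. (2026) never show the trajectory, and prove that regret is then exponential in the episode length. Cesa-Bianchi & Papini (2026) study an intermediate signal supplied in every round. We know of no earlier trade-off between regret and the number of observed triggering traces when rewards are always seen.

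## 2 Problem Setting

We write $V(x)=x(1-x)$, use clip for projection onto $[0,1]$, and set $0/0=0$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $L=2\ln(2dKT)$.

There are $m$ base arms, a finite action set $\mathcal S$, and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. Round $t$ proceeds as follows.

1. The environment reveals features $\phi_t(i)$ with $\|\phi_t(i)\|_2\le1$ and $\mu_{t,i}=\langle\phi_t(i),\theta^*\rangle\in[0,1]$. They may depend on the entire past.
2. The agent plays $S_t\in\mathcal S$. The arms receive independent Bernoulli outcomes $X_{t,i}$ with means $\mu_{t,i}$. A set $\tau_t$ of arms is triggered, and the agent observes a reward $R_t$.
3. If the agent audits the round, it also observes the **trace**: the arms of $\tau_t$, in the order they were triggered, with their outcomes.

At most $N$ rounds may be audited, where $1\le N\le T$. Let $r(S;u)$ be the expected reward of $S$ under the mean vector $u\in[0,1]^m$. The regret is
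$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{S}r(S;\mu_t)-r(S_t;\mu_t)\Big),\qquad \mathrm{Reg}(T)=\mathrm{Reg}_1(T).$$
We write $\mathbb E_t$ for expectation given the past, $\phi_t$ and $S_t$.

### 2.1 Key Quantities and Conditions

**Condition 1 (Sequential Triggering).** Each action is a known randomized decision tree. It draws a hidden seed, independent of the outcomes, and triggers distinct arms $i_1,i_2,\dots$ one at a time. The next arm, the decision to stop, and the final reward $R\in[0,1]$ are functions of the seed and of the outcomes of the arms triggered so far. Each action involves at most $K$ arms in total.

**Condition 2 (Reward Noise).** Under $\mathbb E_t$, the variable $R_t-r(S_t;\mu_t)$ is $\sigma$-sub-Gaussian for a known $\sigma$.

**Condition 3 (Monotonicity).** Each $r(S;\cdot)$ is nondecreasing in every coordinate.

Condition 1 takes the place of the smoothness conditions of Liu et al. (2023). After scaling, it holds in all of their applications (Section 6), and it makes $r(S;\cdot)$ multilinear. Condition 2 always holds with $\sigma=1/2$. Condition 3 is used only in Section 5.

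Fix an action $S$. Let $P_u$ be the law of its seed and trace under means $u$, with expectation $\mathbb E_u$. The squared Hellinger distance is $H_S^2(u,u')=\int(\sqrt{dP_u}-\sqrt{dP_{u'}})^2$.

Now fix a center $\hat\mu\in[0,1]^m$ and widths $w_i\ge0$. The **uncertainty** of $S$ is
$$b(S)=\mathbb E_{\hat\mu}\min\{1,Y\}+\frac1T,\qquad Y=\sum_{i\in\tau}y_i,\qquad y_i=\frac{w_i^2}{V(\hat\mu_i)+w_i}.$$

When arm $i_j$ is triggered, its two possible outcomes lead to two subtrees. Let $\Delta_j\in[-1,1]$ be the expected reward under $\hat\mu$ of the subtree for outcome 1, minus that of the subtree for outcome 0. Let $\nu$ be the largest $j\in\{0,\dots,|\tau|\}$ with $\sum_{l\le j}w_{i_l}|\Delta_l|\le1$. The **truncated gradient** is
$$g_i(S)=\mathbb E_{\hat\mu}\sum_{j\le\nu}\Delta_j\,\mathbb I\{i_j=i\}.$$
Without the cutoff $\nu$, it would equal $\partial_ir(S;\hat\mu)$. Both $b$ and $g$ are determined by quantities the agent knows.

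## 3 Algorithm and Regret Analysis for C²MAB-T under an Audit Budget

Algorithm 1 runs two weighted ridge regressions. The first uses audited traces and supplies the center and widths. The second fits the linearized reward to all observed rewards.

> **Algorithm 1. LR-UCB: Linearized-Reward Upper Confidence Bound**
>
> **Input:** $q=N/(2T)$, $\kappa=20\sqrt L$, $\rho_a=120\sqrt d\,L$, $\rho_r=C\sqrt d\,L^{3/2}$ for a large absolute constant $C$, and width factor $A=1$.
>
> **Initialize:** $G_1=W_1=I$ and $c_1=0$. For $t=1,\dots,T$:
>
> 1. Set $\hat\theta_t=G_t^{-1}c_t$. For every arm, set $\hat\mu_{t,i}=\mathrm{clip}\langle\phi_t(i),\hat\theta_t\rangle$, $n_{t,i}=\|\phi_t(i)\|_{G_t^{-1}}$, and
> $$w_{t,i}=A\rho_an_{t,i},\qquad s_{t,i}=V(\hat\mu_{t,i})+\kappa n_{t,i}+\tfrac1{KT},\qquad \lambda_{t,i}=n_{t,i}^2/s_{t,i}.$$
> 2. Define $b_t$ and $g_t$ from $(\hat\mu_t,w_t)$. Set $x_t(S)=\sum_ig_{t,i}(S)\phi_t(i)$ and
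> $$f_t(S;\theta)=r(S;\hat\mu_t)+\sum_ig_{t,i}(S)\big(\langle\phi_t(i),\theta\rangle-\hat\mu_{t,i}\big).$$
> 3. Set $\tilde\theta_t=\arg\min_\theta\ \|\theta\|_2^2+\sum_{t'<t}(R_{t'}-f_{t'}(S_{t'};\theta))^2/v_{t'}$.
> 4. Play $S_t=\arg\max_S\ f_t(S;\tilde\theta_t)+\rho_r\|x_t(S)\|_{W_t^{-1}}+200\sqrt L\,b_t(S)$.
> 5. Observe $R_t$. Writing $x_t=x_t(S_t)$ and $b_t=b_t(S_t)$, set $v_t=\sigma^2+b_t/q$ and $W_{t+1}=W_t+x_tx_t^\top/v_t$.
> 6. Let $\tau_t'$ be the shortest prefix of the trace with $\sum_i\lambda_{t,i}\ge1/5$, or the whole trace if there is none. With independent probability $q$, audit the round and set
> $$G_{t+1}=G_t+\sum_{i\in\tau'_t}\frac{\phi_t(i)\phi_t(i)^\top}{s_{t,i}},\qquad c_{t+1}=c_t+\sum_{i\in\tau_t'}\frac{\phi_t(i)X_{t,i}}{s_{t,i}}.$$
> Otherwise leave $G$ and $c$ unchanged.

The coins request more than $N$ audits with probability at most $e^{-N/6}$. In that case the agent stops auditing and plays arbitrarily. This adds at most 1 to the regret when $N\ge6\ln T$, and our bounds are trivial for smaller $N$. We therefore analyze the algorithm without the cap.

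The first lemma is the main tool.

**Lemma 1 (Product Remainder).** *Under Condition 1, suppose $u\in[0,1]^m$ satisfies $|u_i-\hat\mu_i|\le w_i$ for all $i$. Then*
$$\Big|r(S;u)-r(S;\hat\mu)-\sum_ig_i(S)(u_i-\hat\mu_i)\Big|\le25\sqrt{L\,b(S)}\;H_S(u,\hat\mu)\le200\sqrt L\,b(S).$$

Linearizing at a pilot estimate is the idea of Le Cam's one-step estimator, and product remainders are familiar from debiased estimation (Chernozhukov et al., 2018). Lemma 1 provides such a remainder for every triggering tree, even when some branches are completely unknown.

The next lemma controls both factors. Write $H_t=H_{S_t}(\mu_t,\hat\mu_t)$.

**Lemma 2.** *Let $A\ge1$, and let the actions be chosen by any rule. With probability at least $1-3e^{-L}$,*
$$\text{(a) }\ \|\hat\theta_t-\theta^*\|_{G_t}\le\rho_a\ \text{ for all }t,\qquad\text{(b) }\ q\sum_tH_t^2\lesssim dL^2,\qquad\text{(c) }\ q\sum_tb_t\lesssim A^2d^2L^3.$$
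*Part (a) also holds for any audit rule that decides before the outcomes are drawn.*

Part (b) is smaller than part (c) by a factor of $d$. To obtain it, we weight by a plug-in variance rather than by the optimistic variance of VAC²-UCB.

**Lemma 3.** *In the setting of Lemma 2, with probability at least $1-4e^{-L}$, parts (a)–(c) hold and $\|\tilde\theta_t-\theta^*\|_{W_t}\le\rho_r$ for all $t$.*

The three lemmas are proved in Appendix A.

**Theorem 1.** *Under Conditions 1 and 2, LR-UCB uses at most $N$ audits and satisfies*
$$\mathrm{Reg}(T)\lesssim\sigma d\sqrt T\,L^2+\frac{d^2T}{N}L^{7/2}.$$

**Discussion.** With $\sigma=1/2$ and $N\approx d\sqrt T$, the regret is $\tilde O(d\sqrt T)$. It remains so if every audit is charged a constant price. The audits are independent coin flips, so the theorem also covers logs that happen to be available with a known probability $q$. There the guarantee of Liu et al. (2023) has leading term $d\sqrt{T/q}$, while ours is $d\sqrt T+d^2/q$. Theorem 1 is a statistical result, since step 4 searches over all actions. Section 5 removes that search.

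**Analysis.** One could treat the remainders as corruptions and downweight uncertain rounds, as in He et al. (2022). A corruption budget of $\sum_tb_t\approx d^2/q$ would then cost $d^3/q$. We use the product form instead. Since $v_t\ge b_t/q$, the squared remainder divided by $v_t$ is at most $625LqH_t^2$, and these terms sum to $\tilde O(d)$. This is why $\rho_r$ does not depend on $q$.

*Proof of Theorem 1.* The event of Lemma 3 fails with probability at most $1/T$, so assume it holds. By part (a), $|\mu_{t,i}-\hat\mu_{t,i}|\le w_{t,i}$. Lemma 1 then gives, for every $S$,
$$|r(S;\mu_t)-f_t(S;\tilde\theta_t)|\le\rho_r\|x_t(S)\|_{W_t^{-1}}+200\sqrt L\,b_t(S).$$
Hence the regret of round $t$ is at most $\min\{1,2\rho_r\|x_t\|_{W_t^{-1}}\}+400\sqrt L\,b_t$.

Since $\|x_t\|_2\le K$ and $v_t\ge1/T$, we have $\ln\det W_{T+1}\le dL$. Fact 2 in Appendix D gives $\sum_t\min\{1,\|x_t\|^2_{W_t^{-1}}/v_t\}\le2dL$. We count the rounds with $\|x_t\|^2_{W_t^{-1}}>v_t$ and apply Cauchy–Schwarz to the others. For every $B>0$, this and part (c) give
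$$\sum_t\min\{1,B\|x_t\|_{W_t^{-1}}\}\le2dL+B\Big(2dL\sum_tv_t\Big)^{1/2}\lesssim dL+B\sqrt{dL}\Big(\sigma\sqrt T+\frac{AdL^{3/2}}q\Big).\tag{1}$$
Take $B=2\rho_r$ and $A=1$, and bound $\sum_tb_t$ by part (c). ∎

## 4 Lower Bound and the Role of Triggering

### 4.1 Results and Analysis with Triggering

In a conjunctive cascade (Kveton et al., 2015), an action is a list of arms that are triggered in order until one fails. The reward is 1 if none fails and 0 otherwise. Such instances satisfy Conditions 1–3 with $\sigma=1/2$.

**Theorem 2.** *There are absolute constants $c,C'>0$ with the following property. Let $d\ge3$ and $T\ge2$. Consider any algorithm with at most $N$ audits, even one that decides whether to audit after seeing $R_t$. There is a conjunctive cascading instance with fixed features and $K\le101T^2$ on which*
$$\mathrm{Reg}(T)\ge c\min\Big\{T,\ d\sqrt T+\frac{d^2T}{N\ln^2T}\Big\}.$$
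*If $d\ge C'\ln T$, the factor $\ln^2T$ can be dropped and $K=O(\log T)$ suffices.*

**Discussion.** Theorems 1 and 2 determine the minimax regret up to logarithms, over rewards in $[0,1]$, any number of arms, and batch sizes polynomial in $T$. By contrast, an algorithm that ignores the rewards of unaudited rounds has regret $\Omega(\min\{T,dT/\sqrt N\})$ (Appendix B.1). To reach average regret $\varepsilon$ over a long run, rewards therefore reduce the number of audits from about $d^2/\varepsilon^2$ to about $d^2/\varepsilon$.

**Analysis.** Every list begins with a gate arm of mean $p\approx d^2/N$. Behind the gate we hide a direction that earns almost nothing unless it is guessed well, as in polynomial bandits (Huang et al., 2021). Finding the direction takes order $d^2$ looks behind the gate, and the audits supply only $Np$. Appendix B.1 gives the proof.

### 4.2 Results and Analysis without Triggering

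An instance has *no triggering* if each action always triggers the same set of arms. Its reward may still be any function of their outcomes with values in $[0,1]$.

**Theorem 3.** *Suppose Condition 1 holds with no triggering. For every integer $k\ge2$, there is an algorithm that uses $O(d^2L^3T^{1/(k+1)})$ audits and has regret $O\big(k\binom{d+k}{k}L^3\sqrt T\big)$.*

**Discussion.** Fix $d\ge3$ and $\epsilon\in(0,1/2)$. Let $N=T^\epsilon$ and allow batch sizes polynomial in $T$. The minimax regret is then $\tilde\Theta(\sqrt T)$ without triggering and $\tilde\Theta(T^{1-\epsilon})$ with it.

**Analysis.** Without triggering, audits make every arm of an action accurately known, so the Taylor terms of the reward decay geometrically. Behind a rarely opened gate the errors remain of constant size, and a higher-order expansion gains nothing. Appendix B.2 gives the proof.

## 5 Oracle-Based Algorithm and Analysis under Monotonicity

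On input $u\in[0,1]^m$, an $(\alpha,\beta)$-approximation oracle returns an action $S$ that satisfies $r(S;u)\ge\alpha\max_{S'}r(S';u)$ with probability at least $\beta$. Each call uses fresh randomness. We also assume that $r$, $g$ and $b$, which are expectations under known mean vectors, can be evaluated for a given action.

Rewards constrain combinations of arms, and per-arm upper bounds would discard this information. We therefore perturb the parameter, as in linear Thompson sampling (Agrawal & Goyal, 2013), and keep the best of several samples (Oh & Iyengar, 2019).

> **Algorithm 2. LR-OS: Linearized-Reward Optimistic Sampling**
>
> Run Algorithm 1 with $A=24\sqrt d$, evaluating $g_t$ and $b_t$ only at $S_t$. Replace step 4 as follows, where the index $t$ is omitted.
>
> 1. Set $M=G/\rho_a^2+W/\rho_r^2$. Let $\bar\theta$ minimize $\|\theta-\hat\theta\|_G^2/\rho_a^2+\|\theta-\tilde\theta\|_W^2/\rho_r^2$.
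> 2. Set $\omega_i=w_i/3$. Call arm $i$ *settled* if $16K\omega_i<V(\hat\mu_i)$. Set $\gamma_i=16K\omega_i^2/V(\hat\mu_i)$ for settled arms and $\gamma_i=\omega_i$ for the others.
> 3. Repeat independently $\lceil20L/\beta\rceil$ times: draw a standard Gaussian $\xi$ conditioned on $\|\xi\|_2\le6\sqrt d$, set $\theta=\bar\theta+M^{-1/2}\xi$, and call the oracle on $u_i=\mathrm{clip}(\langle\phi(i),\theta\rangle+\gamma_i)$.
> 4. Among the resulting pairs $(S,u)$, play the action with the largest $r(S;u)$.

The bonuses $\gamma_i$ compensate for the curvature of the reward.

**Lemma 4.** *Assume Conditions 1 and 3. Suppose $|\mu_i-\hat\mu_i|\le\omega_i$ and $|\delta_i|\le\omega_i$ for all $i$, and let $u_i=\mathrm{clip}(\mu_i+\delta_i+\gamma_i)$. Then every action satisfies*
$$r(S;u)\ge r(S;\mu)+\sum_{i\text{ settled}}\partial_ir(S;\mu)\,\delta_i.$$

**Theorem 4.** *Under Conditions 1–3, LR-OS uses at most $N$ audits and $O(L/\beta)$ oracle calls per round, and*
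$$\mathrm{Reg}_\alpha(T)\lesssim\sigma d^{3/2}\sqrt T\,L^2+\frac{Kd^3T}{N}L^{7/2}.$$

**Discussion.** The dependence on $T$ and $N$ is the same as in Theorem 1. The $\sqrt T$ term still has no polynomial factor of $K$, and its extra $\sqrt d$ is the usual cost of random perturbation. The proofs are in Appendix C.

## 6 Applications

Table 2 applies Theorem 1 to the applications as modeled by Liu et al. (2023), with rewards on their original scale.

**Table 2.** Bounds up to logarithms. Here $\mathcal V$ is the set of nodes or targets.

| Application | Regret with $N$ audits | Audits for the first term to dominate |
|---|---|---|
| Disjunctive or conjunctive cascades | $d\sqrt T+d^2T/N$ | $d\sqrt T$ |
| Influence maximization | $\lvert\mathcal V\rvert(d\sqrt T+d^2T/N)$ | $d\sqrt T$ |
| Probabilistic maximum coverage, multi-layered network exploration | $d\sqrt{\lvert\mathcal V\rvert T}+\lvert\mathcal V\rvert d^2T/N$ | $d\sqrt{\lvert\mathcal V\rvert T}$ |

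A cascade is a decision tree by definition. In influence maximization, we trigger the out-edges of active nodes in breadth-first order and divide the number of active nodes by $|\mathcal V|$. In the last row, we process the targets one at a time. The scaled reward is then an average of $|\mathcal V|$ independent variables in $[0,1]$, so $\sigma=1/(2\sqrt{|\mathcal V|})$. All these rewards are monotone, so Theorem 4 applies as well.

## 7 Conclusion

When rewards are visible, a C²MAB-T agent needs to see the triggered arms in about $d\sqrt T$ rounds to attain the full-feedback rate. Below that level the minimax regret is about $\min\{T,d^2T/N\}$, and rarely triggered arms are the cause. We do not know whether the extra factors in Theorem 4 are necessary for oracle-based algorithms, or what the best power of $d$ is in Theorem 3.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. Appendix D collects the standard inequalities that they use.

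## A Proofs for C²MAB-T under an Audit Budget (Section 3)

### A.1 Proof of Lemma 1

Write $b=b(S)$ and $H=H_S(u,\hat\mu)$. The map $x\mapsto x^2/(V+x)$ is increasing, so Lemma 5 gives $H^2\le64b$. This proves the second inequality.

**An exact formula for the remainder.** We use a stopped form of the simulation lemma (Kearns & Singh, 2002). Let $M_j$ be the expected reward under $\hat\mu$ of the subtree reached after $j$ outcomes. Then $\mathbb EM_0=r(S;\hat\mu)$, $M_{|\tau|}=R$, and
$$M_j-M_{j-1}=(X_{i_j}-\hat\mu_{i_j})\Delta_j.$$
Both $\Delta_j$ and the event $\{j\le\nu\}$ are determined before $X_{i_j}$ is seen. Hence
$$\mathbb E_uM_\nu=r(S;\hat\mu)+\mathbb E_u\sum_{j\le\nu}(u_{i_j}-\hat\mu_{i_j})\Delta_j,\qquad\mathbb E_{\hat\mu}M_\nu=r(S;\hat\mu).$$
Define $Z=\sum_{j\le\nu}(u_{i_j}-\hat\mu_{i_j})\Delta_j+R-M_\nu$. It follows that
$$\mathbb E_uZ=r(S;u)-r(S;\hat\mu),\qquad\mathbb E_{\hat\mu}Z=\sum_ig_i(S)(u_i-\hat\mu_i).$$
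So the remainder equals $\mathbb E_uZ-\mathbb E_{\hat\mu}Z$.

**The size of $Z$.** Let $U=\sum_{j\le|\tau|}w_{i_j}|\Delta_j|$ and $Q=\sum_{j\le|\tau|}V(\hat\mu_{i_j})\Delta_j^2$. We have $R=M_\nu$ unless $U>1$, so $|Z|\le2\min\{1,U\}$. Cauchy–Schwarz gives $U^2\le Y(Q+U)$, and therefore $U^2\le2YQ+Y^2$.

Each term of $Q$ is at most $1/4$. Under $P_{\hat\mu}$, the expected sum of the remaining terms from any node equals the conditional variance of $R$, which is at most $1/4$. Once the running sum first exceeds an integer $l$, Markov's inequality shows that it goes on to exceed $l+1$ with probability at most $1/3$. Thus $P_{\hat\mu}(Q>2L)\le3^{-\lfloor2L\rfloor}\le1/T$, and
$$\mathbb E_{\hat\mu}Z^2\le4\big((4L+1)\,\mathbb E_{\hat\mu}\min\{1,Y\}+1/T\big)\le20Lb.$$
By Fact 3, the remainder is at most $H(2\sqrt{20Lb}+2H)\le25\sqrt{Lb}\,H$ in absolute value. ∎

### A.2 Proof of Lemma 2

Let $I_t$ indicate an audit, and define
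$$e_t=\hat\theta_t-\theta^*,\qquad D_t=\|e_t\|_{G_t}^2,\qquad\Lambda_t=\sum_{i\in\tau_t'}\lambda_{t,i},\qquad\Gamma_t=\sum_{i\in\tau'_t}\frac{\langle\phi_t(i),e_t\rangle^2}{s_{t,i}}.$$
Since $\lambda_{t,i}\le n_{t,i}/\kappa\le1/20$, we have $\Lambda_t\le1/4$ and $\Gamma_t\le D_t/4$. Moreover, $\det G_{t+1}\ge(1+I_t\Lambda_t)\det G_t$ and $G_{T+1}\preceq(1+K^2T^2)I$. Hence
$$\sum_tI_t\Lambda_t\le2\ln\det G_{T+1}\le2dL.\tag{2}$$

**Part (a).** We adapt the recursion of Dani et al. (2008). In an audited round, let $z_{t,j}$ be the sum of $\phi_t(i)(X_{t,i}-\mu_{t,i})/s_{t,i}$ over the first $j$ arms of $\tau_t'$, and let
$$F_{t,j}=2\langle e_t,z_{t,j}\rangle+2\|z_{t,j}\|^2_{G_t^{-1}}.$$
Write $z_t$ and $F_t$ for the final values, and set both to zero in unaudited rounds.

With $E_t=G_{t+1}-G_t$, we have $G_{t+1}(e_{t+1}-e_t)=z_t-E_te_t$. Also $E_t\preceq G_t/4$, which gives $\|E_te_t\|^2_{G_t^{-1}}\le I_t\Gamma_t/4$. Therefore
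$$D_{t+1}=D_t-I_t\Gamma_t+2\langle e_t,z_t\rangle+\|z_t-E_te_t\|^2_{G_{t+1}^{-1}}\le D_t-\tfrac12I_t\Gamma_t+F_t.\tag{3}$$

List the observations used by the regression in time order. Whether an observation is used is decided before its outcome is seen. Consider one of them, and suppose that just before it
$$D_t\le\rho_a^2\quad\text{and}\quad\|z_{t,j-1}\|_{G_t^{-1}}\le\rho_a.\tag{4}$$
Drop the indices, and put $\eta=X-\mu$, $\varepsilon=\langle\phi,e_t\rangle$ and $\pi=n^2V(\mu)/s^2$. Then
$$F_{t,j}-F_{t,j-1}=\big(2\varepsilon+4z_{t,j-1}^\top G_t^{-1}\phi\big)\frac\eta s+\frac{2n^2\eta^2}{s^2}.$$
This increment has conditional mean $2\pi$. Its absolute value is at most $7\rho_an|\eta|/s\le7\rho_a/\kappa$, so its conditional second moment is at most $49\rho_a^2\pi$. Since $V(\mu)\le s+|\varepsilon|$ and $n/s\le1/\kappa$,
$$\pi\le\lambda+\frac{\sqrt\lambda\,|\varepsilon|}{\kappa\sqrt s}\le2\lambda+\frac{\varepsilon^2}{4\kappa^2s}.$$

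Apply Fact 1 with $B=\rho_a^2/(8L)$ to the centered increments, stopped when (4) first fails. With probability at least $1-e^{-L}$, every partial sum up to that point satisfies
$$1+\sum(F_{t,j}-F_{t,j-1})\le1+400L\sum\pi+\frac{\rho_a^2}8\le\frac{\rho_a^2}4+\frac14\sum\frac{\varepsilon^2}s.\tag{5}$$
The last step uses (2), $\kappa^2=400L$, and $\rho_a^2/8\ge1+1600dL^2$.

Now combine (5) with (3) and $D_1\le1$. Within round $t$, we obtain
$$\|z_{t,j}\|_{G_t^{-1}}^2\le\|G_te_t+z_{t,j}\|_{G_t^{-1}}^2+\|z_{t,j}\|_{G_t^{-1}}^2=D_t+F_{t,j}\le\frac{\rho_a^2}4+\frac{\Gamma_t}4\le\rho_a^2.$$
At the end of the round, we obtain
$$D_{t+1}+\frac14\sum_{t'\le t}I_{t'}\Gamma_{t'}\le\frac{\rho_a^2}4.\tag{6}$$
By induction, (4) never fails. This proves (a).

**Part (b).** For every arm and every $x\ge0$,
$$\frac{x^2}{V(\hat\mu)+x}\le\frac{3x^2}s+9\kappa^2\lambda+\frac3{KT}.\tag{7}$$
To see this, note that one of the three terms defining $s$ is at least $s/3$. If it is $V(\hat\mu)$, then (7) is immediate. Otherwise the left side is at most $x\le x^2/s+s$, and either $s\le9\kappa^2n^2/s$ or $s\le3/(KT)$.

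Apply Lemma 5 with the expectation taken under $\mu_t$, and use (7) with $x=|\mu_{t,i}-\hat\mu_{t,i}|\le|\langle\phi_t(i),e_t\rangle|$. If $\tau'_t\ne\tau_t$, then $\Lambda_t\ge1/5$, which covers the capped sum in Lemma 5. Hence
$$H_t^2\lesssim\mathbb E_t\big[\min\{1,\Gamma_t\}+L\Lambda_t\big]+1/T.$$
The audit coin is independent of the trace, so multiplying by $q$ inserts $I_t$ into the expectation. This is the TPE step of Liu et al. (2023). Two applications of Fact 1, together with (2) and (6), give
$$q\sum_t\mathbb E_t\min\{1,\Gamma_t\}\lesssim dL^2,\qquad q\sum_t\mathbb E_t\Lambda_t\lesssim dL.\tag{8}$$
This proves (b).

**Part (c).** Taking $x=w_{t,i}$ in (7) gives
$$y_{t,i}\le4A^2\rho_a^2\lambda_{t,i}+3/(KT).\tag{9}$$
Thus $\min\{1,Y\}\le4A^2\rho_a^2\Lambda_t+3/T$ on every trace. By Fact 3,
$$b_t\lesssim A^2\rho_a^2\,\mathbb E_t\Lambda_t+H_t^2+1/T.$$
Sum over $t$, and use (8) and part (b). ∎

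### A.3 Proof of Lemma 3

Let $\eta_t=R_t-r(S_t;\mu_t)$ and $\zeta_t=r(S_t;\mu_t)-f_t(S_t;\theta^*)$. The normal equations give
$$W_t(\tilde\theta_t-\theta^*)=-\theta^*+\sum_{t'<t}x_{t'}(\eta_{t'}+\zeta_{t'})/v_{t'}.$$
We bound the three contributions in the $W_t^{-1}$ norm.

- The contribution of $\theta^*$ is at most 1.
- The variables $\eta_t/\sqrt{v_t}$ are 1-sub-Gaussian. By Fact 2, their contribution is at most $\sqrt{dL+2L}$, with probability at least $1-e^{-L}$.
- Since $\sum_{t'<t}x_{t'}x_{t'}^\top/v_{t'}\preceq W_t$, the contribution of the remainders is at most $(\sum_t\zeta_t^2/v_t)^{1/2}$.

On the event of Lemma 2, Lemma 1 and $v_t\ge b_t/q$ give
$$\sum_t\zeta_t^2/v_t\le625Lq\sum_tH_t^2\lesssim dL^3.$$
The total is at most $\rho_r$ when $C$ is large enough. ∎

## B Proofs for the Lower Bound and the Role of Triggering (Section 4)

### B.1 Proof of Theorem 2

Let $n=d-1$, and let $\Psi$ be a finite set of unit vectors in $\mathbb R^n$. Draw $\psi^*$ uniformly from $\Psi$ and put $\theta^*=(1,\psi^*)/\sqrt2$.

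The gate arm has feature $(\sqrt2p,0)$ and mean $p\le1/2$. For each $\psi\in\Psi$ there are $k$ arms with feature $(1,\psi)/\sqrt2$ and mean $\mu_\psi=(1+\langle\psi,\psi^*\rangle)/2$. Action $\psi$ lists the gate followed by these $k$ arms. Its expected reward is $p\mu_\psi^k$, and the optimum is $p$.

We bound the regret averaged over $\psi^*$. Throughout we use the Bernoulli bound $\mathrm{kl}(x,x')\le(x-x')^2/V(x')$.

**(i) The term $d^2T/N$, when $n\ge100\ln(1000T)$.** Take
$$\Psi=\{\pm n^{-1/2}\}^n,\qquad k=\lceil4\ln(1000T)\rceil,\qquad p=\min\{1/2,\ n^2/(10^4N)\}.$$
Then $k\le n/20$ and $(3/4)^k\le1/(1000T)$.

Call an action a *hit* if $|\langle\psi,\psi^*\rangle|>1/2$. Consider a surrogate environment in which every $\mu_\psi$ is projected onto $[1/4,3/4]$. The two environments agree until a hit is played, so the probability of ever playing a hit is the same in both. We bound it in the surrogate.

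Flipping one coordinate of $\psi^*$ changes each mean by at most $1/n$. By the chain rule, the KL divergence between the two resulting laws of the history has two parts.

*Rewards.* The two reward probabilities are at most $1/(2000T)$, and their ratio is at most $(1+4/n)^k\le2$. Each round therefore contributes at most $1/(1000T)$.

*Audits.* On average, at most $4p$ arms behind the gate are triggered. The divergence between the two laws of a trace is thus at most $4p\cdot16/(3n^2)\le22p/n^2$. Given reward 1, the trace is deterministic. Reward 0 has probability at least $1/2$, so the conditional divergence given reward 0 is at most $44p/n^2$. Each audit contributes at most this much.

The total is at most $1/1000+44Np/n^2\le0.006$. Let $\mathcal H$ be the history, including the actions. Since the coordinates of $\psi^*$ are independent,
$$I(\psi^*;\mathcal H)\le\sum_{j=1}^nI(\psi_j^*;\mathcal H\mid\psi^*_{-j})\le0.006\,n.$$
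If $\mathcal H$ and $\psi^*$ were independent, Hoeffding's inequality would bound the probability of a hit by $2Te^{-n/8}\le e^{-n/10}$. By Fact 4, the true probability is at most $(0.006n+\ln2)/(n/10)\le1/10$.

Without a hit, every round has regret at least $p/2$. Hence $\mathrm{Reg}(T)\ge0.45pT\gtrsim\min\{T,d^2T/N\}$.

**(ii) The term $T/N$, for every $d\ge3$.** Take $k=100T^2$ and $p=1/(10N)$. Let $\Psi$ consist of $2k$ equally spaced points on a unit circle. The function $\mu_\psi^k$ is a trigonometric polynomial of degree $k$ in the angle of $\psi^*$. Its average over $\psi^*$ is therefore its constant coefficient, $\binom{2k}k4^{-k}\le1/(10T)$.

Fix the algorithm's randomness. Consider the reference run in which all rewards are 0 and all audits show a failed gate. Its actions $\psi_t$ and its audit times do not depend on $\psi^*$.

The true run agrees with the reference run unless all $k$ arms of some $\psi_t$ have outcome 1 in round $t$, or the gate succeeds at a reference audit time. Each of these two events has probability at most $1/10$. Hence
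$$\mathrm{Reg}(T)\ge p\Big(0.8T-\mathbb E\sum_t\mu_{\psi_t}^k\Big)\ge\frac T{20N}.$$
When (i) does not apply, $d\lesssim\ln T$, and this bound is $\gtrsim d^2T/(N\ln^2T)$.

**(iii) The term $d\sqrt T$.** This is the standard linear bandit bound (cf. Dani et al., 2008). Use lists of one arm, with no gate, and $\Psi=\{\pm n^{-1/2}\}^n$. Set $\theta^*=(1,2\delta\psi^*)/\sqrt2$ with $\delta=\min\{1/4,n/(8\sqrt T)\}$.

Flipping one coordinate gives divergence at most $T\cdot\frac{16}3(2\delta/n)^2\le1/3$. By Pinsker's inequality, each coordinate of each played action has the wrong sign with probability at least $1/4$. A wrong sign costs $2\delta/n$, so $\mathrm{Reg}(T)\ge T\delta/2\gtrsim\min\{T,d\sqrt T\}$.

The largest of the applicable bounds proves the theorem. ∎

An algorithm that ignores unaudited rewards, including when it decides whether to audit, has only $N$ observations in (iii). Taking $\delta=\min\{1/4,n/(8\sqrt N)\}$ gives the bound $\Omega(\min\{T,dT/\sqrt N\})$ quoted in Section 4.1.

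### B.2 Proof of Theorem 3

Maintain the arm-level estimator of Algorithm 1 with $A=1$, and let $y_0=T^{-1/(k+1)}/64$. Without triggering, the quantity $Y$ of each action is known in advance. If some action has $Y>y_0$, play it and audit. Otherwise do not audit, and play as described below.

**Number of audits.** We may assume $T\ge384^2$, so that $3/T\le y_0/2$. By (9), every audited round has $\Lambda_t\ge y_0/(8\rho_a^2)$. By (2), there are $O(d^2L^3T^{1/(k+1)})$ such rounds. Their total regret is within the claimed bound because $k\ge2$.

**Taylor expansion.** Assume Lemma 2(a). Fix an unaudited round and any action, and write $\zeta_i=\mu_i-\hat\mu_i$. Split the action's arms into $\mathcal A=\{i:w_i<V(\hat\mu_i)\}$ and the rest, $\mathcal B$. Then
$$\sum_{i\in\mathcal A}\zeta_i^2/V(\hat\mu_i)\le2Y,\qquad\sum_{i\in\mathcal B}|\zeta_i|\le2Y.$$

Multilinearity gives $r(S;\mu)=\sum_J\partial_Jr(S;\hat\mu)\prod_{i\in J}\zeta_i$. For $J_2\subseteq\mathcal B$, the function $\partial_{J_2}r$ is bounded by $2^{|J_2|}$. Parseval's identity for the product measure with means $\hat\mu$ therefore gives
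$$\sum_{J_1\subseteq\mathcal A}\big(\partial_{J_1\cup J_2}r(S;\hat\mu)\big)^2\prod_{i\in J_1}V(\hat\mu_i)\le4^{|J_2|}.$$
Apply Cauchy–Schwarz over the sets $J_1$ of size $l$, and then sum over the sets $J_2$ of size $j-l$. The degree-$j$ part of the expansion has absolute value at most
$$\sum_{l=0}^j(2Y)^{l/2}(4Y)^{j-l}\le(j+1)(2\sqrt Y)^j\le(4\sqrt Y)^j.$$
Since $Y\le y_0$, the parts of degree above $k$ sum to at most $T^{-1/2}$.

**Unaudited rounds.** The truncated expansion is a known polynomial of degree at most $k$ in $\theta^*$. It is linear in the vector of $d_k=\binom{d+k}k$ monomials of $\theta^*$, whose norm is at most $\sqrt{k+1}$. Its coefficient vector has norm at most $(k+1)(4K\sqrt d)^k$.

Run ridge regression on these coefficient vectors with unit weights. The log-determinant is $O(kd_kL)$, and the squared remainders sum to at most 1. The argument of Appendix A.3 thus gives a confidence radius $O(\sqrt{kd_kL})$.

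Play the action with the largest upper confidence bound. The first inequality of (1), with $O(kd_kL)$ in place of $dL$, bounds the resulting regret by $O(kd_kL\sqrt T)$. The remainders add at most $2\sqrt T$. ∎

## C Proofs for the Oracle-Based Algorithm (Section 5)

### C.1 Proof of Lemma 4

An unsettled arm has $u_i\ge\mu_i$, so by monotonicity we may lower it to $\mu_i$.

A settled arm has $V(\mu_i)\ge V(\hat\mu_i)/2$ and $|\delta_i+\gamma_i|\le2\omega_i\le V(\mu_i)$, so it is not clipped. Put $a_i=4\omega_i/V(\hat\mu_i)$. Then $|u_i-\mu_i|/V(\mu_i)\le a_i<1/(4K)$.

Move the settled arms of $S$ from $\mu_i$ to $u_i$ one at a time, in increasing order of $a_i$. The derivative $\partial_ir$ is nonnegative on the cube and affine in each other coordinate. Moving arm $j$ therefore multiplies it by a factor in $[1-a_j,1+a_j]$. When the turn of arm $i$ comes, its derivative equals $\partial_ir(S;\mu)(1+o_i)$ with $|o_i|\le2Ka_i\le1/2$.

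The move of arm $i$ thus changes the reward by
$$\partial_ir(S;\mu)(1+o_i)(\delta_i+\gamma_i)\ge\partial_ir(S;\mu)\big(\delta_i-2Ka_i\omega_i+\gamma_i/2\big)=\partial_ir(S;\mu)\,\delta_i.$$
Summing over the settled arms proves the lemma. ∎

### C.2 Proof of Theorem 4

Fix a round in which both confidence bounds of Lemma 3 hold. The quadratic that defines $\bar\theta$ is at most 2 at $\theta^*$, so $\|\bar\theta-\theta^*\|_M\le\sqrt2$. Every sample therefore has $\|\theta-\theta^*\|_M\le8\sqrt d$. With $\delta_i=\langle\phi(i),\theta-\theta^*\rangle$, this gives
$$|\delta_i|\le\omega_i,\qquad|u_i-\hat\mu_i|\le w_i,\qquad|u_i-\mu_i-\delta_i|\le\gamma_i,\qquad\|\theta-\theta^*\|_W\le8\sqrt d\,\rho_r.$$

**Optimism.** Let $S^*$ be optimal for $\mu$, and let $x^*=\sum_{i\text{ settled}}\partial_ir(S^*;\mu)\phi(i)$. This vector does not depend on the sample. By Lemma 4, $r(S^*;u)\ge r(S^*;\mu)$ whenever $\langle x^*,\theta-\theta^*\rangle\ge0$.

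This event has probability at least $\Pr[\mathcal N(0,1)\ge\sqrt2]-1/36\ge1/20$, where Markov's inequality accounts for the conditioning of $\xi$. With probability at least $1-e^{-L}$, some sample is optimistic and its oracle call succeeds. The selected pair then satisfies $r(S_t;u)\ge\alpha r(S^*;\mu)$.

**Cost of the selected action.** Lemma 1, applied at $u$ and at $\mu$, gives
$$r(S_t;u)-r(S_t;\mu)\le\langle x_t,\theta-\theta^*\rangle+\sum_i|g_i(S_t)|\gamma_i+400\sqrt L\,b_t.$$
A settled arm has $V(\hat\mu_i)+w_i\le2V(\hat\mu_i)$, and an unsettled arm has $V(\hat\mu_i)+w_i\le19K\omega_i$. In both cases $\gamma_i\le4Ky_i$. Also $\gamma_i\le w_i$, so the definition of $\nu$ gives
$$\sum_i|g_i(S_t)|\gamma_i\le\mathbb E_{\hat\mu}\sum_{j\le\nu}|\Delta_j|\gamma_{i_j}\le\mathbb E_{\hat\mu}\min\{1,4KY\}\le4Kb_t.$$

The regret of the round is therefore at most
$$\min\{1,\ 8\sqrt d\,\rho_r\|x_t\|_{W_t^{-1}}\}+(4K+400\sqrt L)\,b_t.$$
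Sum over $t$ using (1) and Lemma 2(c), with $A=24\sqrt d$. The failure events contribute $O(1)$. ∎

## D Concentration Bounds, Facts, and Technical Lemmas

**Fact 1 (Freedman, 1975).** Let $\xi_j$ be martingale differences with $|\xi_j|\le B$. With probability at least $1-e^{-L}$, every partial sum satisfies
$$\sum\xi_j\le B^{-1}\sum\mathbb E[\xi_j^2\mid\text{past}]+BL.$$
This form follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality. Taking $B=2$ shows that adapted variables $Z_t\in[0,1]$ satisfy $\sum\mathbb E_tZ_t\le2\sum Z_t+4L$ with the same probability.

**Fact 2 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** Let $x_t$ be predictable vectors, let $\eta_t$ be conditionally 1-sub-Gaussian, and let $W_t=I+\sum_{t'<t}x_{t'}x_{t'}^\top$. With probability at least $1-e^{-L}$, for all $t$,
$$\Big\|\sum_{t'<t}x_{t'}\eta_{t'}\Big\|^2_{W_t^{-1}}\le\ln\det W_t+2L.$$
Moreover, $\sum_{t\le T}\min\{1,\|x_t\|^2_{W_t^{-1}}\}\le2\ln\det W_{T+1}$ always holds.

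**Fact 3.** Let $P$ and $P'$ have Hellinger distance $H$. Minkowski's inequality gives $\|Z\|_{L^2(P')}\le\|Z\|_{L^2(P)}+\|Z\|_\infty H$. Together with Cauchy–Schwarz, this yields
$$|\mathbb E_{P'}Z-\mathbb E_PZ|\le H\big(2\|Z\|_{L^2(P)}+\|Z\|_\infty H\big).$$
For $Z\in[0,1]$, applying the first inequality to $\sqrt Z$ gives $\mathbb E_{P'}Z\le2\mathbb E_PZ+2H^2$.

**Fact 4 (Fano's inequality).** Suppose an event about $(\psi,\mathcal H)$ has probability at most $p_0<1$ under the product of the marginals. Then its probability under the joint law is at most $(I(\psi;\mathcal H)+\ln2)/\ln(1/p_0)$.

The last lemma is a capped form of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2024). We include a proof for completeness.

**Lemma 5.** *Under Condition 1, let $h_i^2$ be the squared Hellinger distance between $\mathrm{Ber}(u_i)$ and $\mathrm{Ber}(u_i')$. Then*
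$$H_S^2(u,u')\le16\,\mathbb E_u\min\Big\{1,\sum_{i\in\tau}h_i^2\Big\},\qquad h_i^2\le\frac{4(u_i-u'_i)^2}{\max\{V(u_i),V(u_i')\}+|u_i-u'_i|}.$$

*Proof.* We have
$$h_i^2\le\frac{(u_i-u_i')^2}{u_i+u_i'}+\frac{(u_i-u_i')^2}{2-u_i-u_i'}.$$
Each denominator is at least $\max\{V(u_i),V(u_i'),|u_i-u_i'|\}$, which gives the second claim.

For the first claim, let $\ell_j$ be the square root of the likelihood ratio of $u'$ to $u$ after $j$ outcomes, and let $\varphi(\ell)=1/(1+\ell)$. Convexity gives $\varphi(\ell)\ge\frac12+\frac{1-\ell}4$, so
$$H_S^2(u,u')=2\,\mathbb E_u[1-\ell_{|\tau|}]\le8\big(\mathbb E_u\varphi(\ell_{|\tau|})-\tfrac12\big).$$

A step that triggers arm $i$ multiplies $\ell$ by a factor $a\ge0$ with $\mathbb E_u[1-a]=h_i^2/2$ and $\mathbb E_u(1-a)^2\le h_i^2$. With $p=\ell/(1+\ell)$,
$$\varphi(\ell a)=\frac{1-p}{1+p(a-1)}\le\varphi(\ell)+p(1-p)(1-a)+p^2(1-a)^2.$$
The step therefore increases $\varphi$ by at most $h_i^2$ in expectation.

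Apply this bound to every step at which the running sum of the $h_i^2$, including the current arm, is at most 1. Whether a step qualifies is known before its outcome. If any steps remain, they increase $\varphi$ by at most 1 in total. Each of these two contributions is at most $\mathbb E_u\min\{1,\sum_{i\in\tau}h_i^2\}$. ∎
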